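# Large-Sample Freezing of the Difference of Convex Functions Algorithm and the Effect of Boosting in Value-at-Risk Constrained Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Difference of Convex Functions Algorithm (DCA) and its boosted variant (BDCA) are used to solve scenario-based portfolio problems with a Value-at-Risk (VaR) constraint. Their convergence theory treats the scenarios as fixed. This paper asks what the algorithms return when the number $S$ of independent scenarios grows. We study the formulation of Thormann, Vuong and Zemkoho, with uniformly drawn subgradients and any fixed number of assets, and prove that the DCA freezes: it stops by itself after $O_{\mathbb P}(1)$ iterations, at distance $O_{\mathbb P}(1/S)$ from its starting point. From an infeasible start, its probability of reaching a feasible portfolio tends to zero. From a feasible start, it returns a point that is not even a local minimizer, with probability tending to one. The line search changes this outcome. From a feasible start, the BDCA achieves an improvement of order one. From an infeasible start, under explicit conditions, it reaches feasibility with a probability that stays away from both zero and one.

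**Keywords:** Boosted Difference of Convex Functions Algorithm; Chance-Constrained Programming; Poisson Hyperplanes; Portfolio Selection; Value-at-Risk

**Mathematics Subject Classification (2020):** 60D05; 60K37; 90C15; 90C26; 91G10

## 1. Introduction

“More is different” [Philip W. Anderson]. In scenario-based portfolio selection, additional scenarios make the model more accurate, but they also change the function on which a solver operates. In this paper, we show that the second effect can bring an established solver to a standstill. This introduction first recalls the algorithms, then reviews the available guarantees, and closes with our contributions.

### 1.1. DC Algorithms for Value-at-Risk Constraints

The empirical VaR is a difference of two scaled Conditional Value-at-Risk (CVaR) functions, and hence a Difference of Convex Functions (DC) [cf. Wozabal et al. (2010)]. On this basis, Wozabal (2012) applied the DCA to the penalized portfolio problem. Thormann et al. (2024) added a line search that starts on the boundary of the simplex. In their experiments, the DCA depends strongly on its initialization and often ends at an infeasible portfolio, whereas the resulting BDCA is much more reliable. Similar benefits of boosting had been observed numerically before [cf. Aragón Artacho and Vuong (2020, Example 3.1)].

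### 1.2. Existing Guarantees and their Limitations

Three kinds of results are relevant. First, for a fixed sample, DC methods approach critical or Karush–Kuhn–Tucker (KKT) points [cf. Thormann et al. (2024); Wang et al. (2023); Nguyen (2026)]. Such points need not be local minimizers [cf. Pang et al. (2017)]. Second, global solutions of the sampled problem are consistent under suitable conditions [cf. Pagnoncelli et al. (2009)]. Third, sampling creates artificial local minima. Peña-Ordieres et al. (2020) illustrated this for empirical quantiles, Clarkson (1993) bounded the number of local optima on a level of a hyperplane arrangement, and Wang et al. (2026) proved that spurious minima persist in robust phase retrieval.

None of these results locates the output of the algorithm. With three or more assets, a trajectory could pass between the artificial minima, however numerous they are. Moreover, each scenario acts along an entire hyperplane, so successive iterations are not independent trials.

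### 1.3. Paper Contributions & Outline

Our main result, Theorem 3.5, shows that the complete run of the DCA stays within $O_{\mathbb P}(1/S)$ of its starting point. No iteration limit or tolerance is imposed. The result covers normal and heavy-tailed returns, and it holds even if the true problem is convex. Theorem 4.1 then shows what the line search repairs and what it does not. To the best of our knowledge, these are the first large-sample results on the trajectories of these algorithms.

Section 2 fixes the model. Section 3 derives a limiting Markov chain and proves that it terminates. Section 4 treats the BDCA, and Section 5 concludes.

## 2. The Sampled DC Program

Let $\Delta\subset\mathbb R^n$ be the unit simplex, with $d:=n-1\ge1$. The equally weighted scenarios $x_1,\dots,x_S$ are independent copies of a return vector $\xi$ with mean $\mu$, and $\bar x$ denotes their average. We assume that $\xi$ has a continuous density $\pi$ with
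$$0<\pi(x)\le C(1+\|x\|)^{-\varsigma}\quad\text{for some }\varsigma>n+1. \tag{1}$$
This includes non-degenerate normal laws and Student laws with more than one degree of freedom.

For a fixed $\alpha\in(0,1)$, write $\alpha S=k+\theta$ with $k$ an integer and $\theta\in(0,1]$. The decomposition of Thormann et al. (2024) contains a parameter $\gamma$, whose admissible values are $\gamma=\kappa/S$ with $0<\kappa<\theta$. We let $S\to\infty$ along a sequence on which $\theta$ and $\kappa$ are constant. If $\alpha$ is rational and $\kappa/\theta$ is fixed, finitely many such sequences cover all sample sizes.

The scaled CVaR is
$$L_\vartheta(w):=\min\Big\{\sum_i\omega_i\,w^\top x_i:\ \omega\in[0,1]^S,\ \sum_i\omega_i=\vartheta\Big\}. \tag{2}$$
The empirical VaR, which is the $(k+1)$-th smallest return, equals $V_S=(L_{k+\theta}-L_{k+\theta-\kappa})/\kappa$. For fixed $\tau,\rho>0$, the DC components are
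$$g(w):=\tfrac\rho2\|w\|^2-\bar x^\top w+\tau\max\Big[r_{\min}-\tfrac1\kappa L_{k+\theta}(w),\,-\tfrac1\kappa L_{k+\theta-\kappa}(w)\Big],$$
$$h(w):=\tfrac\rho2\|w\|^2-\tfrac\tau\kappa L_{k+\theta-\kappa}(w),$$
and the problem is
$$\underset{w\in\Delta}{\text{minimize}}\quad\phi_S(w):=g(w)-h(w)=-\bar x^\top w+\tau\,(r_{\min}-V_S(w))^+ . \tag{$\mathcal P$}$$
Let $V(w)$ be the true $\alpha$-quantile of $w^\top\xi$, and let $\phi(w):=-\mu^\top w+\tau(r_{\min}-V(w))^+$. Both functions are continuous. By (1) and the Glivenko–Cantelli theorem for half-spaces, $V_S\to V$ and $\phi_S\to\phi$ uniformly on $\Delta$, almost surely.

**Definition 2.1: DCA and BDCA** [cf. Thormann et al. (2024, Algorithms 1 and 2)]. At iteration $t$, draw $u_t$ uniformly from the polytope $\partial h(w_t)$, and let $y_t$ minimize $g(w)-u_t^\top w$ over $\Delta$. Stop if $y_t=w_t$. Otherwise, set $w_{t+1}=w_t+\lambda(y_t-w_t)$.

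The **DCA** uses $\lambda=1$. The **BDCA** starts with the largest $\lambda$ for which $w_{t+1}\in\Delta$. It replaces $\lambda$ by $\max\{1,\beta\lambda\}$, with a fixed $\beta\in(0,1)$, until
$$\phi_S(w_{t+1})\le\phi_S(w_t)-\rho\|w_{t+1}-w_t\|^2. \tag{3}$$

The cited algorithms prescribe a random subgradient, and we take its law to be uniform. Condition (3) always holds for $\lambda=1$ [cf. Thormann et al. (2024, Theorem 3.1)].

Throughout, $w_0$ is a fixed point in the relative interior of $\Delta$, and one of two cases applies:

- **Infeasible start:** $V(w_0)<r_{\min}$.
- **Feasible start:** $V(w_0)>r_{\min}$, and the entries of $\mu$ are not all equal.

## 3. DC Programming in the Large-Sample Limit

In this section, we magnify a neighborhood of $w_0$ by the factor $S$. The scenarios then become Poisson hyperplanes, and the DCA becomes a Markov chain on their vertices. The letters $c,C$ denote positive constants that may change between lines.

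### 3.1. The Limiting Chain

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp\cong\mathbb R^d$, and let $\tilde\pi$ be the density of $(w_0^\top\xi,\,P(\xi+\mu/\tau))$. Define $\nu(da):=\tilde\pi(V(w_0),a)\,da$. By (1), this measure has finite mass $|\nu|$, a finite second moment, and a bounded, continuous, positive density.

A pair $(b_i,a_i)\in\mathbb R\times\mathbb R^d$ describes a *plane*, the zero set of
$$\ell_i(p):=b_i+a_i^\top z-s,\qquad p=(z,s)\in\mathbb R^d\times\mathbb R.$$
The plane lies *above* $p$ if $\ell_i(p)>0$, and *below* $p$ if $\ell_i(p)<0$.

Let $\Pi$ be a Poisson process of planes with intensity $\Lambda:=db\otimes\nu$. Its law is translation invariant, and the planes meeting a ball of radius $R$ have measure at most $CR$. We obtain $\Pi^0$ by adding plane $0$, with $b_0=0$ and an independent slope $a_0\sim\nu/|\nu|$. We use the Mecke equation
$$\mathbb E\sum_{\ell\in\Pi}f(\ell,\Pi)=\int\mathbb E f(\ell,\Pi\cup\{\ell\})\,\Lambda(d\ell),\qquad f\ge0, \tag{4}$$
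and its iterated form for tuples of distinct planes [cf. Last and Penrose (2017, Chapter 4)].

Put $A_i:=(1,a_i)$ and
$$\mathbf m=(m_0,m_1):=\begin{cases}(\kappa,\,0)&\text{for an infeasible start},\\ (0,\,-\kappa P\mu/\tau)&\text{for a feasible start}.\end{cases}$$
Almost surely, any $d+1$ of the $A_i$ are linearly independent, and no $d+2$ planes share a point. A *vertex* $p$ is the intersection of a set $Q(p)$ of $d+1$ planes. We write $D(p):=|\det(A_i)_{i\in Q(p)}|$.

A *wall* is a set $\sum_i\epsilon_iA_i+\operatorname{span}\{A_i:i\in I\}$, where $|I|=d$, the sum is finite, and $\epsilon_i\in\mathbb Z+(\theta-\kappa)\mathbb Z$. There are countably many walls, and
$$\text{almost surely, no wall contains }\mathbf m. \tag{5}$$
Indeed, since $\mathbf m\ne0$, membership in a given wall is a nontrivial polynomial equation in the slopes.

**Definition 3.1: Weightings and Tiles.** A **weighting at** $p$ assigns $\omega_i=1$ to planes below $p$, $\omega_i=0$ to planes above $p$, and $\omega_i\in[0,1]$ to planes through $p$. Let $\omega^0$ be the weighting at $p_0:=0$ with $\omega^0_0=\theta-\kappa$. The **tile** of a vertex $p$ is
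$$Z(p):=\Big\{\sum_i(\omega_i-\omega_i^0)A_i:\ \omega\text{ is a weighting at }p\Big\}.$$

These sums are finite, and $Z(p)$ is a parallelepiped of volume $D(p)$. The next statement is the classical duality between arrangements and zonotopal tilings [cf. de Bruijn (1981)].

**Theorem 3.1: Dual Tiling.** *Almost surely, the tiles cover $\mathbb R^{d+1}$, are locally finite, and have disjoint interiors.*

**Proof.** The function $G:=\sum_i[\omega_i^0\ell_i^++(1-\omega_i^0)\ell_i^-]$ is convex and locally polyhedral. It grows superlinearly, since every ray crosses infinitely many planes at angles bounded away from zero. Its subgradients at $p$ are the vectors $\sum_i(\omega_i-\omega_i^0)(-a_i,1)$, with $\omega$ a weighting at $p$. Up to a fixed isometry, $Z(p)$ is therefore $\partial G(p)$.

For every $u$, the minimizers of $G-\langle u,\cdot\rangle$ form a nonempty compact set, bounded locally uniformly in $u$. Its extreme points are vertices. If $u$ is interior to $\partial G(p)$, then $p$ is the only minimizer. ∎

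**Definition 3.2: Limiting Chain.** Set $U_0:=0$. Let $p_{t+1}=(z_{t+1},s_{t+1})$ be the vertex whose tile contains $U_t+\mathbf m$. If $p_{t+1}=p_t$, stop and set $N:=t$. Otherwise, draw $U_{t+1}$ uniformly from the section $Z(p_{t+1})\cap(\{0\}\times\mathbb R^d)$. If the chain never stops, set $N:=\infty$.

Tile boundaries lie in walls. Thus $U_t+\mathbf m$ is almost surely interior to a tile: for $t=0$ by (5), and for $t\ge1$ because walls meet $\{m_0\}\times\mathbb R^d$ in null sets. Drawing $U_{t+1}$ amounts to drawing the weights on $Q(p_{t+1})$ uniformly from
$$\Big\{\omega\in[0,1]^{d+1}:\ \sum_i\omega_i=\sigma\Big\},\qquad\text{where }\sigma\in\theta-\kappa+\mathbb Z,\quad 0<\sigma<d+1-m_0. \tag{6}$$
The bounds on $\sigma$ follow from $0<\sigma+m_0<d+1$ and $0<\kappa<\theta\le1$.

A step from $(p,\omega)$ leads to a weighting $\omega'$ at $p'$ with $\sum_i(\omega_i'-\omega_i)A_i=\mathbf m$. Evaluating $\sum_i(\omega'_i-\omega_i)(\ell_i(p)-\ell_i(p'))$ gives the *gain identity*
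$$m_0(s'-s)-m_1^\top(z'-z)=\sum_i|\omega_i'-\omega_i|\,\big(|\ell_i(p)|+|\ell_i(p')|\big). \tag{7}$$
Here we used that $\omega'_i>\omega_i$ forces $\ell_i(p)\ge0\ge\ell_i(p')$, and that $\omega'_i<\omega_i$ forces the reverse. If $p'\neq p$, the gain is positive, because some plane through $p'$ misses $p$ and has $\omega_i'\in(0,1)$.

**Theorem 3.2: Coupling with the DCA.** *Let $N_S$ be the iteration at which the DCA stops. For each fixed $T$, the DCA and the chain can be coupled so that, with probability tending to one, $\min(N_S,T)=\min(N,T)$ and $w_t=w_0+z_t/S$ for all $t\le\min(N,T)$.*

**Proof.** Let $q_S:=V_S(w_0)$, and assign to scenario $i$ the plane
$$b_i:=S(w_0^\top x_i-q_S),\qquad a_i:=P(x_i+\mu/\tau). \tag{8}$$
Label the scenario attaining $q_S$ by $0$. Given $q_S$, its slope has density proportional to $\tilde\pi(q_S,\cdot)$. The other scenarios are independent, with $k$ of them conditioned on $b_i<0$ and the rest on $b_i>0$.

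Since $q_S\to V(w_0)$, their intensity is $(1+o(1))\tilde\pi(q_S+b/S,a)$. It converges to the density of $\Lambda$ and is dominated by $C(1+\|a\|)^{-\varsigma}$, which is integrable over the planes meeting a fixed ball. By Poisson approximation, these planes converge in total variation to those of $\Pi^0$. We couple them in a ball so large that it contains the first $T$ steps of the chain with probability arbitrarily close to one.

At $w=w_0+z/S$, the heights $b_i+a_i^\top z$ are ordered like the returns. Let $s$ be the $(k+1)$-th smallest height. For $\vartheta\in\{k+\theta-\kappa,k+\theta\}$, the minimizers in (2) are exactly the weightings at $(z,s)$ with total $\vartheta$. Subgradients of $h$ have the form $\rho w-\frac\tau\kappa\sum_i\omega_ix_i$. This affine map is injective on (6), so uniform subgradients correspond to uniform weights.

Near $w_0$, the same branch of the maximum in $g$ is strictly active with probability tending to one. An interior point $y=w_0+z'/S$ therefore solves the subproblem if some weighting $\omega'$ at $(z',s')$ satisfies
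$$\sum_i(\omega_i'-\omega_i)A_i=\mathbf m+\Big(0,\ \tfrac\kappa\tau\big[\rho(y-w)-P(\bar x-\mu)\big]\Big).$$
The last term tends to zero in probability. Since $U_t+\mathbf m$ is interior to $Z(p_{t+1})$, this term can be absorbed into the weights on $Q(p_{t+1})$. Hence $w_0+z_{t+1}/S$ solves the subproblem, and it is the only solution by strong convexity. As $s_t$ is the $(k+1)$-th height at $z_t$, the stopping rules agree. Induction over $t$ completes the proof. ∎

### 3.2. Termination from Infeasible Starting Points

For an infeasible start, (7) shows that $s_t$ increases at every move. We first prove that the chain cannot climb slowly for long. A surviving chain must then cross many nearly horizontal planes, each of which would stop it with positive probability.

**Theorem 3.3: Tail Bound.** *For an infeasible start and every $\eta>0$, there is a constant $C_\eta$ with $\mathbb P(N\ge T)\le C_\eta T^{-1+\eta}$ for all $T\geq1$.*

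**Proof.** Let $T$ be large, and put $\delta:=T^{-\eta/(4d+2)}$ and $L:=\log T$. Let $\mathbb B$ be the ball of radius $T^2$ around the origin. Constants may depend on $\eta$, but not on $T$.

*Step 1: Regularity of the arrangement.* For suitable constants $C_0$ and $M$, the following event $\mathcal G$ has probability at least $1-C/T$.

- **(G1)** For each $p\in\mathbb B$ and each unit vector $v\in\mathbb R^d$, some plane has $0<\ell_i(p)\le L^2$ and $a_i^\top v\le-1$.
- **(G2)** Each ball of radius $L^3$ centered in $\mathbb B$ meets at most $L^4$ planes.
- **(G3)** Each vertex in $\mathbb B$ has $T^{-C_0}\le D(p)\le T^{C_0}$.
- **(G4)** No ball as in (G2) contains vertices $v_1,\dots,v_M$, with repetitions allowed, for which there are distinct planes $i_1,\dots,i_M$ satisfying $|\ell_{i_j}(v_j)|\le\delta$ and $i_j\notin Q(v_1)\cup\dots\cup Q(v_j)$ for all $j$.

To verify this, we approximate points of $\mathbb B$ by $O(T^{2d+2})$ lattice points, enlarging radii by a constant where needed.

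For (G1), consider slopes in the $2d$ unit balls centered at $\pm2\sqrt d\,e_j$. Every $v$ has $a^\top v\le-1$ on one of these balls. For each ball and lattice point, the number of planes with $\ell_i\in[L^2/3,2L^2/3]$ at that point is Poisson with mean at least $cL^2$. A union bound gives (G1). The Poisson upper tail gives (G2) in the same way.

For (G3), the second moment of $\nu$ shows that all planes meeting $\mathbb B$ have $\|a_i\|\le T^3$, except with probability $C/T$. This gives the upper bound. Moreover, $D(p)$ is the product of $d$ distances, each from one slope to the affine hull of the preceding ones. If $D(p)<\epsilon$, one of these distances is below $\epsilon^{1/d}$. Since $\nu$ has a bounded density, the expected number of such tuples with slopes at most $T^3$ is at most $T^C\epsilon^{1/d}$. This gives the lower bound.

For (G4), fix a lattice ball and the pattern of repetitions among the planes involved, and apply the iterated Mecke equation. Integrate over $i_M,i_{M-1},\dots,i_1$ in this order. At its turn, each plane occurs in only one remaining condition and contributes at most $2\delta|\nu|$. If plane $0$ is one of them, we discard its condition. Every other plane contributes at most $CL^3$. The total is at most $CT^{2d+2}L^{3(d+1)M}\delta^{M-1}$, which is below $1/T$ for large $M$.

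*Step 2: Bounds for one move.* Consider a move from $p\in\mathbb B$ to $p'\ne p$. Take the plane from (G1) for the direction of $z'-z$, so that
$$\ell_i(p)-\ell_i(p')\ge\|z'-z\|+s'-s.$$
If $\ell_i(p')<0$, then $\omega_i'-\omega_i=1$, which contradicts (7) because $\kappa<1$. Hence
$$\|p'-p\|\le L^2. \tag{9}$$
This bound remains valid when a plane is added to the arrangement.

For vertices $p\ne p'$, let $B(p,p'):=\max_{i\in Q(p')}|\ell_i(p)|$. Given the planes, every possible move satisfies
$$\mathbb P(p\to p')\le C\,\frac{D(p')}{D(p)}\,\min\Big\{1,\frac{s'-s}{B(p,p')}\Big\}. \tag{10}$$
Indeed, $U_t$ is uniform on a section of volume at least $cD(p)$, since $\sigma$ in (6) takes finitely many values. For the plane $i$ attaining $B(p,p')$, identity (7) confines $\omega_i'$ to within $\kappa(s'-s)/B(p,p')$ of $\omega_i\in\{0,1\}$. The corresponding part of $Z(p')\cap(\{\kappa\}\times\mathbb R^d)$ has volume at most $CD(p')$ times the minimum in (10).

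*Step 3: Slow runs are unlikely.* Put $H_0:=(M+d+1)^{d+1}$. On $\mathcal G$, any $H_0$ consecutive moves in $\mathbb B$ include one with $B(p,p')>\delta$.

Suppose otherwise. The $H_0+1$ vertices are distinct, so they involve at least $M$ planes that miss the first vertex. List these planes in order of first appearance, and pair each with the vertex just before that appearance. By (9), the pairs violate (G4).

Choose a constant $J$ with $T^{2C_0}\delta^J\le T^{-3}$, and set $H:=JH_0$. A *slow run* consists of $H$ consecutive moves, each with $s'-s\le\delta^2$. When (10) is multiplied along a slow run, the determinants telescope, and at least $J$ of the minima are at most $\delta$. By (9) and (G2), at most $L^{4(d+1)H}$ paths start at a given vertex. On $\mathcal G$, a slow run thus starts at a given time $t\in[1,T]$ with probability at most
$$L^{4(d+1)H}\,C^H\,T^{2C_0}\delta^J\le T^{-2}.$$
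Let $\mathcal S$ be the event that a slow run starts at some time in $[1,T]$. Then $\mathbb P(\mathcal S)\le C/T$.

*Step 4: Inserting a nearly horizontal plane.* On $\mathcal E:=\mathcal G\cap\mathcal S^c\cap\{N\ge T\}$, we have $s_T\ge T\delta^2/(2H)$ and $\|z_T\|\le TL^2$. Call an additional plane $\ell_*$ with slope $\|a_*\|\le\delta^4$ *suitable* if

- $\ell_*(p_0)>0>\ell_*(p_T)$, and
- $|\ell_*(v)|>\delta^3$ for every vertex $v$ of $\Pi^0$ within distance $L^3$ of $\{p_0,\dots,p_T\}$.

For each such slope, the suitable intercepts have Lebesgue measure at least
$$T\delta^2/(2H)-TL^2\delta^4-2\delta^3(T+1)L^{4(d+1)}\ge cT\delta^2 .$$
On $\mathcal E$, the suitable planes therefore have $\Lambda$-measure at least $cT\delta^{4d+2}=cT^{1-\eta}$.

Insert a suitable plane, and let $t+1\le T$ be the first index with $\ell_*(p_{t+1})<0$. The tiles of vertices with $\ell_*>0$ are unchanged. We may thus run the new chain with the same $U_0,\dots,U_t$, and with fresh independent draws afterwards.

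Since $\kappa<1$ and $\sigma<d+1-\kappa$, there are $c_1,c_2>0$ such that a given coordinate of a uniform point of (6) is at most $1-\kappa-c_1$ with probability at least $c_2$. Consider one of the next $H+1$ steps, from $p$ to $p'$, and assume $\ell_*(p)\ge0$ and $\omega_*\le1-\kappa-c_1$. If $p'$ is off the inserted plane, it is a vertex of $\Pi^0$, so (9) and suitability give $|\ell_*(p')|>\delta^3$. We exclude three possibilities.

- Suppose $\ell_*(p')<0$, and put $\Xi:=\ell_*(p)-\ell_*(p')$. Then $\omega_*'=1$ and $s'-s=\Xi+a_*^\top(z'-z)$. Identity (7) gives $(\kappa+c_1)\Xi\le\kappa\Xi+\delta^4L^2$. Hence $|\ell_*(p')|\le\Xi<\delta^3$, a contradiction.
- Suppose $\ell_*(p')>0$ and $\ell_*(p)=0$. Then $\ell_*(p')\le a_*^\top(z'-z)<\delta^3$, a contradiction.
- Suppose $\ell_*(p')>0$ and $p=p_t$. The tile of $p'$ is unchanged, so $p'=p_{t+1}$, a contradiction.

The new chain therefore lands on the inserted plane at time $t+1$. With conditional probability at least $c_2^H$, it then stops on this plane or makes $H$ moves within it. Such moves form a slow run, since each has $s'-s\le\delta^4L^2$.

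*Step 5: Counting.* Say that a plane *catches* the chain if it contains the terminal vertex, or a vertex at which a slow run starts at a time in $[1,T]$. The number $X$ of catching planes of $\Pi$ is at most $(d+1)(1+T\mathbf 1_{\mathcal S})$. Thus $\mathbb EX\le C$ by Step 3. On the other hand, (4) and Step 4 give
$$\mathbb EX\ge c_2^H\cdot cT^{1-\eta}\cdot\mathbb P(\mathcal E).$$
Hence $\mathbb P(N\ge T)\le\mathbb P(\mathcal E)+C/T\le CT^{-1+\eta}$. ∎

### 3.3. Termination from Feasible Starting Points

For a feasible start, $\phi_S$ is linear near $w_0$, so a different mechanism is needed. Since $m_0=0$, the shift by $\mathbf m$ now stays within one section of the tiling and preserves volume. We combine this with the mass transport principle [cf. Benjamini et al. (1999)] and a variance argument familiar from random walks in stationary environments [cf. Kozlov (1985)].

**Theorem 3.4: Almost Sure Termination.** *For a feasible start, $N<\infty$ almost surely.*

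**Proof.** For $j\in\mathbb Z$, call each $d$-dimensional section $Z(p)\cap(\{j\}\times\mathbb R^d)$ a *state of level $j$*, located at $p$. Each vertex carries $d+1$ states, one for each $\sigma\in\theta-\kappa+\{0,\dots,d\}$. The states of one level tile that level. For states $\mathsf x,\mathsf y$, put
$$W(\mathsf x):=\operatorname{vol}_d\mathsf x,\qquad F(\mathsf x,\mathsf y):=\operatorname{vol}_d\big((\mathsf x+\mathbf m)\cap\mathsf y\big).$$
Then $\sum_{\mathsf y}F(\mathsf x,\mathsf y)=\sum_{\mathsf y}F(\mathsf y,\mathsf x)=W(\mathsf x)$, and the transition probabilities are $F(\mathsf x,\mathsf y)/W(\mathsf x)$. Let $\chi(\mathsf x)$ be the probability, given the planes, that the chain started at $\mathsf x$ never stops. Call $\mathsf x$ *sticky* if $F(\mathsf x,\mathsf x)>0$.

The same construction applies to $\Pi$, with any point lying on exactly one plane as reference point. Changing the reference only translates the tiling, by a vector with an integer first coordinate. Hence $W$, $F$ and $\chi$ are covariant under translations of $\Pi$.

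*Step 1: Transitions preserve $\chi$.* Since $W(\mathsf x)\chi(\mathsf x)=\sum_{\mathsf y\ne\mathsf x}F(\mathsf x,\mathsf y)\chi(\mathsf y)$, we have
$$\sum_{\mathsf y}F(\mathsf x,\mathsf y)\big(\chi(\mathsf y)\mathbf 1_{\mathsf y\ne\mathsf x}-\chi(\mathsf x)\big)^2\le\sum_{\mathsf y}F(\mathsf x,\mathsf y)\chi(\mathsf y)^2-W(\mathsf x)\chi(\mathsf x)^2. \tag{11}$$
Sum over the states of $\Pi$ located in the unit cube, and take expectations. By stationarity, the expected mass $F(\mathsf x,\mathsf y)\chi(\mathsf y)^2$ sent from this cube equals the expected mass it receives. The two terms on the right therefore have equal expectations.

These expectations are finite. The map from a vertex to the intercepts of its planes has Jacobian $D(p)$, so the Mecke equation bounds them by $C\int\det(A_0,\dots,A_d)^2\,d\nu^{\otimes(d+1)}<\infty$.

The left side of (11) thus vanishes almost surely for every state. By (4) and a vertical translation, the same holds for $\Pi^0$. Consequently, $F(\mathsf x,\mathsf y)>0$ implies $\chi(\mathsf x)=\chi(\mathsf y)$, and $\chi=0$ at sticky states.

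*Step 2: $\chi$ is constant on level $0$.* Let $\mathsf x$ and $\mathsf x'$ share a $(d-1)$-dimensional piece of boundary. Its affine hull is the intersection of a wall with level $0$. This intersection contains a point $\sum_i\epsilon_iA_i$ with all $\epsilon_i\in\mathbb Z+(\theta-\kappa)\mathbb Z$.

If walls covered the piece shifted by $\mathbf m$, one of them would contain its entire affine hull. Subtracting $\sum_i\epsilon_iA_i$ would produce a wall containing $\mathbf m$, contrary to (5). The shifted piece therefore meets the interior of some state $\mathsf y$. Both $F(\mathsf x,\mathsf y)$ and $F(\mathsf x',\mathsf y)$ are positive, so $\chi(\mathsf x)=\chi(\mathsf x')$. A generic segment connects any two states through finitely many such contacts.

*Step 3: Level $0$ contains a sticky state.* Fix a large $M$, and choose $d$ planes with slopes within distance one of $Me_1,\dots,Me_d$. They meet in a line $\Gamma$ with direction $(v,1)$, where $\|v\|=O(1/M)$.

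Let a plane with $\|a\|\le\sqrt M$ cross $\Gamma$ at $p$. The matrix with columns $a_i-a$ equals $M(\mathrm{Id}+O(M^{-1/2}))$. Since $m_0=0$, the coordinates of $\mathbf m$ in the basis $(A_i)_{i\in Q(p)}$ are $O(1/M)$. Adding them to the equal weights $\sigma/(d+1)$ leaves all weights in $(0,1)$. Hence all states at $p$ are sticky.

Parametrize $\Gamma$ by its height $s$, and let $Y(s):=\sum_i(\mathbf 1\{\ell_i(\Gamma(s))<0\}-\mathbf 1\{b_i<0\})$. This count has jumps $\pm1$, and a jump from $j$ to $j+1$ occurs at a vertex carrying a state of level $j$. The strong law for Poisson processes holds on all such lines simultaneously, by the Mecke equation. It gives
$$Y(s)/s\to\int(1-a^\top v)\,\nu(da)\ge|\nu|/2.$$
It also shows that planes with $\|a\|>\sqrt M$ cross $\Gamma$ at an asymptotic rate of at most $\epsilon_M:=\int_{\|a\|>\sqrt M}(1+\|a\|)\,\nu(da)$. The levels $j\ge0$ without a sticky state thus have upper density at most $2\epsilon_M/|\nu|$. Letting $M\to\infty$, their density is zero.

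Moving the origin vertically to the next plane preserves the law of $\Pi^0$ and shifts the levels by one. All levels therefore have the same probability of lacking a sticky state. By bounded convergence, this probability is zero.

The three steps give $\chi=0$ on level $0$, and in particular at the state located at $p_1$. ∎

### 3.4. Freezing of the DCA

Having shown that the chain terminates in both cases, we return to problem $(\mathcal P)$.

**Theorem 3.5: Freezing.** *Assume (1), and let the start be infeasible or feasible as defined in Section 2. For all $n\ge2$ and $\tau,\rho>0$, the DCA satisfies*
$$N_S=O_{\mathbb P}(1)\qquad\text{and}\qquad\sup_t\|w_t-w_0\|=O_{\mathbb P}(1/S).$$

*(i) For an infeasible start, the probability that some iterate satisfies $V_S(w_t)\ge r_{\min}$ tends to zero. Moreover, $\lim_S\mathbb P(N_S\ge T)\le C_\eta T^{-1+\eta}$ for every $\eta>0$.*

*(ii) For a feasible start, with probability tending to one, the output is a KKT point of $(\mathcal P)$ but not a local minimizer.*

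**Proof.** By Theorems 3.3 and 3.4, both $N$ and $\max_{t\le N}\|z_t\|$ are almost surely finite. Theorem 3.2 transfers this, together with the tail bound, to the DCA. Uniform convergence then gives $\sup_t|V_S(w_t)-V(w_0)|\to0$ in probability, which proves (i).

For (ii), the equality $y_t=w_t$ at termination gives the KKT conditions. With probability tending to one, the output is interior and strictly feasible, and $P\bar x\ne0$. Near the output, $\phi_S$ is then a nonconstant linear function. ∎

**Remark 3.1: Local Optimality.** Thormann et al. (2024, Remark 3.2) infer almost sure local optimality from the differentiability of $h$ almost everywhere. Theorem 3.2 shows that the subproblem solutions concentrate on vertices, where $h$ is not differentiable. For the DCA, part (ii) shows that the corresponding conclusion fails with probability tending to one.

## 4. The Effect of the Line Search

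The first search direction of the BDCA also has length of order $1/S$. However, a line search that starts on the boundary of $\Delta$ tests step sizes of order $S$.

**Theorem 4.1: Escape by Boosting.** *Under (1), the BDCA has the following properties.*

*(i) For a feasible start,*
$$\lim_{\epsilon\downarrow0}\ \liminf_{S}\ \mathbb P\big(\phi_S(w_1)\le\phi_S(w_0)-\epsilon\big)=1.$$

*(ii) For an infeasible start, suppose that a point $w^\circ$ on the relative boundary of $\Delta$ satisfies $V(w^\circ)>r_{\min}$ and $\phi(w^\circ)<\phi(w_0)-\rho\|w^\circ-w_0\|^2$. The second condition holds for all sufficiently large $\tau$. Then*
$$\liminf_S\ \mathbb P\big(V_S(w_1)\ge r_{\min}\big)>0.$$

*(iii) For an infeasible start, suppose that $V$ is concave and $w_0$ does not minimize $\phi$. Then*
$$\liminf_S\ \mathbb P\big(\text{the BDCA stops at }w_1\text{ and }\|w_1-w_0\|\le1/S\big)>0.$$

**Proof.** By Theorem 3.2, we may assume $y_0=w_0+z_1/S$.

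(i) Put $v:=z_1/\|z_1\|$. By (7), $\mu^\top v>0$ almost surely. For some fixed $r_0>0$, the ball of radius $r_0$ around $w_0$ in the affine hull of $\Delta$ is contained in $\Delta$ and is feasible with probability tending to one. Every trial point at distance at most $r_1:=\min\{r_0,\bar x^\top v/\rho\}$ then satisfies (3).

The first trial has distance at least $r_0$, so the accepted one has distance at least $\beta r_1$. The improvement is thus at least $\rho\beta^2r_1^2$, which converges in distribution to a strictly positive random variable.

(ii) For $z^*\ne0$, choose slopes $a_0,\dots,a_d$ whose convex hull contains $0$ in its interior, with $a_0^\top z^*>0>a_i^\top z^*$ for $i\ge1$. Set $b_i:=(a_0-a_i)^\top z^*$. These planes form a *roof* with apex $p^*=(z^*,a_0^\top z^*)$. Let $\bar\omega>0$ be the barycentric coordinates of $0$.

Suppose that no other plane meets a ball containing $p_0$ and $p^*$. Adding $\kappa\bar\omega$ to any roof weights with total $\theta-\kappa$ produces weights in $(0,1)$ and shifts their image in the tile by $\mathbf m$. Hence $p_1=p_2=p^*$.

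The conditions on the roof are open, and $\nu$ has a positive density. Therefore $z_1$ lies in any given nonempty open set with positive probability. In particular, with probability bounded away from zero, the first trial point lies in a prescribed neighborhood of $w^\circ$. If this neighborhood is small, uniform convergence shows that the point is feasible and satisfies (3).

(iii) The gradient of a quantile is $\nabla V(w_0)=\mathbb E[\xi\mid w_0^\top\xi=V(w_0)]$ [cf. Gouriéroux et al. (2000)]. Hence $\bar a:=\int a\,d\nu/|\nu|=-P\nabla\phi(w_0)/\tau$, which is nonzero by convexity of $\phi$. Put $v:=-\bar a/\|\bar a\|$ and $\zeta:=\min\{1,\|\bar a\|/4\}$.

For the planes (8), and with probability tending to one, $S(\phi_S(w_0)-\phi_S(w_0+z/S))/\tau$ is at most the $(k+1)$-th height at $z$ plus $\zeta\|z\|$, for all $z$. A trial point $w_0+z/S$ is thus rejected if
$$\text{at least }k+1\text{ planes lie below }(z,-\zeta\|z\|). \tag{12}$$

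Take a roof with $z^*=rv$ and $0<r<1$. Scale $a_1$ so that $a_0^\top v+(1-\sqrt\beta)\,a_1^\top v<-\zeta$. Plane $1$ then lies below $(\lambda z^*,-\zeta\lambda\|z^*\|)$ for all $\lambda\ge\beta^{-1/2}$.

The trial step sizes above one have the form $\beta^jSR/r$, where $R$ is the distance from $w_0$ to the boundary in direction $v$. It suffices to consider subsequences on which $\log S$ converges modulo $\log(1/\beta)$. We can then choose $r$ and a small neighborhood of roofs such that, for large $S$, no trial step size lies in $(1,\beta^{-1/2}]$.

For $K>0$, let $\mathcal A_K$ be the event that

- plane $0$ and $d$ other planes form a roof from this neighborhood,
- no other plane meets a fixed ball containing the origin and all these apexes, and
- no plane has $-K(1+\|a_i\|)\le b_i<0$.

Its probability has a positive limit. On $\mathcal A_K$, every trial with $\lambda>1$ and $\|z\|\le K$ satisfies (12), as witnessed by plane $1$ and the $k$ planes with $b_i<0$.

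Next, condition on $q_S$, on the roof and on $\mathcal A_K$. The remaining scenarios are still independent, each conditioned to avoid a set of probability $O(1/S)$. Consider the number of their planes below $(z,-\zeta\|z\|)$, minus $k$. The dominated convergence argument of Theorem 3.2 shows that its mean is at least
$$|\nu|\,(-\bar a^\top z-\zeta\|z\|)-o(\|z\|)-C\ \ge\ c\|z\|-C$$
as $\|z\|/S\to0$ and $S\to\infty$. Its variance is at most $C\|z\|$. These bounds hold for $\|z\|\le\epsilon S$ with a small fixed $\epsilon$. The constants do not depend on $K$, because the last condition in $\mathcal A_K$ excludes only planes that could lower the count.

The trial distances form a geometric sequence. By Chebyshev's inequality, (12) fails for some trial with $K<\|z\|\le\epsilon S$ with conditional probability at most $C/K$. Fix $K$ so that this is at most $1/2$.

Finally, convexity gives $\phi(w_0+z/S)\ge\phi(w_0)+c\epsilon$ for the trials with $\|z\|>\epsilon S$. By uniform convergence, they are rejected with probability tending to one. Thus $\lambda=1$ is selected with probability bounded away from zero. The next subproblem returns the apex, as shown in (ii), and the BDCA stops. ∎

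**Remark 4.1: A Two-Asset Example.** The escape probability in (ii) can be large. For an infeasible start, we always have $a_0^\top z_1>0$. This is clear if $s_1\le a_0^\top z_1$. Otherwise $\omega_0'=1$, and (7) gives $\kappa s_1>\kappa(s_1-a_0^\top z_1)$. With two assets, the boundary scenario therefore determines the search direction.

Take independent returns $\xi_1\sim N(0,1)$ and $\xi_2\sim N(0,9)$, with $\alpha=0.05$, $r_{\min}=-2$, $w_0=(\frac12,\frac12)$ and $\tau\ge\rho$. Then $V(w_0)\approx-2.60$, and (ii) applies with $w^\circ=(1,0)$. Given $w_0^\top\xi=V(w_0)$, the difference $\xi_1-\xi_2$ is normal with mean approximately $4.16$ and variance $3.6$. The BDCA thus reaches a feasible portfolio in one iteration with limiting probability above $0.98$. For the DCA, the limiting probability of ever doing so is zero.

## 5. Conclusions

In this paper, we determined how far the DCA moves on a VaR-constrained portfolio problem when the sample is large. It stops within $O_{\mathbb P}(1/S)$ of its initialization in every fixed dimension, so its KKT guarantee is compatible with no asymptotic progress at all. A line search that starts on the boundary of the simplex provably changes this outcome, although it does not make success certain.

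The results assume uniformly drawn subgradients, fixed parameters and a fixed number of assets. They do not cover deterministic tie-breaking or the adaptive parameter schedule used in the experiments of Thormann et al. (2024). These variants, and the regime in which $n$ grows with $S$, remain open.
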